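# Point discretizations of a state constraint in convection dominated optimal control: sharp thresholds and a hidden Moreau-Yosida regularization in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed control of a coercive convection diffusion equation whose diffusion $\varepsilon$ tends to zero. The velocity $\beta$ is Lipschitz and nonzero almost everywhere. The state equation is solved exactly, but a continuous upper bound on the state, inactive on the boundary, is enforced or penalized at only $N$ points. The critical order of $N$ is $\varepsilon^{-1/2}$ in two dimensions and $\varepsilon^{-1}|\log\varepsilon|$ in three. Below this order the bound disappears in the limit, wherever the points are placed. Above it, independent uniformly distributed points recover the intended problem. At the critical order in three dimensions, such points act as a Moreau-Yosida regularization with an explicit parameter. For constant coefficients, uniform grids have the same critical order and the same three-dimensional limit if the flow direction is badly approximable. If it is rational, their critical order is $\varepsilon^{-n/2}$ in dimension $n$.

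## 1 Introduction

Our subject is the state constrained problem

$$\text{minimize } \tfrac12\|y-y^d\|^2+\tfrac\omega2\|u-u^d\|^2\quad\text{s.t.}\quad-\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u,\quad y\le y^b,$$

on a domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, for small $\varepsilon$. Its multiplier is in general a measure [6]. A standard remedy is the Moreau-Yosida regularization [17], which replaces the constraint by the penalty $\frac1{2\delta}\|(y-y^b)_+\|^2$.

Yücel and Benner [22] combine this regularization with an adaptive discontinuous Galerkin method and compute with $\varepsilon$ down to $10^{-8}$. In their Remark 3.1 they set aside the error caused by discretizing the constraint through interpolation or numerical integration. This suggests a question. Suppose that the state is fully resolved, but the constraint or its penalty is evaluated at only $N$ points. How large must $N$ be, and which problem is solved when $N$ is not large enough?

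The error estimates for nodal constraints [4, 11], for the Moreau-Yosida regularization [15, 16] and for finitely many constraint or tracking points [5, 21] treat the differential operator as fixed. The analyses of convection dominated control in [18, 20] have no state constraints. To our knowledge, the question has not been considered for $\varepsilon\to0$. In this limit the value of the state at a point can be changed cheaply by acting in a thin tube upstream of it.

Our goal is to quantify this effect under the assumptions (2.3) below. Put

$$\gamma_\varepsilon=\sqrt\varepsilon\quad(n=2),\qquad\gamma_\varepsilon=\varepsilon/|\log\varepsilon|\quad(n=3).$$

If $N\gamma_\varepsilon\to0$, the optimal controls approach the unconstrained ones for every choice of points (Theorem 5.1). For independent uniformly distributed points and a constraint that is active in the limit, the intended optimal value is recovered if and only if $N\gamma_\varepsilon\to\infty$ (Theorem 5.4).

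The main result, Theorem 5.5, concerns such points when $n=3$ and $N\gamma_\varepsilon$ has a finite positive limit. The optimal values and states are then asymptotically those of the Moreau-Yosida problem with the parameter

$$\delta+\frac{|\Omega|\,|\log\varepsilon|}{8\pi\,\omega\,\varepsilon N\,|\beta(x)|}.\tag{1.1}$$

This includes $\delta=0$, where the constraint holds exactly at every point. No equidistributed choice of points gives a larger limiting value (Theorem 5.2). For constant coefficients and uniform grids, the outcome depends on the arithmetic of the flow direction (Theorem 6.2).

The closest earlier results concern the "strange term" in the homogenization of many small obstacles, see [8], [9] for the biharmonic operator, and [10] for recent work on random obstacles. There the operator is fixed and the obstacles shrink. Here the obstacles are single points, their capacity vanishes because the operator degenerates, and the limiting solution operator is not compact. Arithmetic conditions appear in obstacle homogenization in [19]. The idea that exact fitting at sample points can imitate a quadratic penalty is known in kernel regression, see [14] and the references there. Our estimate of the capacity uses a parametrix, as do the $L^1$ bounds of Franz and Kopteva [12] for flows along a coordinate axis. We need the exact leading term of the $L^2$ norm along curved streamlines.

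Section 2 states the problem and its limit for vanishing diffusion. Section 3 introduces the discretized constraint, and Section 4 estimates the capacity of a point. The thresholds and (1.1) are proved in Section 5. Section 6 treats uniform grids.

## 2 Optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The problem is

$$\text{minimize }\ \tfrac12\|y-y^d\|^2+\tfrac\omega2\|u-u^d\|^2\tag{2.1}$$

subject to

$$A_\varepsilon y:=-\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y\le y^b\ \text{ in }\Omega.\tag{2.2}$$

Throughout, $0<\varepsilon\le1/2$. The other data are independent of $\varepsilon$ and satisfy

$$f,y^d,u^d\in L^2(\Omega),\quad\beta\in W^{1,\infty}(\Omega)^n,\quad\alpha\in L^\infty(\Omega),\quad\omega>0,\quad\alpha-\tfrac12\nabla\cdot\beta\ge r_0>0,\tag{2.3a}$$

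$$\beta\ne0\text{ a.e. in }\Omega,\qquad y^b\in C(\bar\Omega),\qquad y^b>0\text{ on }\Gamma.\tag{2.3b}$$

We fix $\bar y\in C_c^\infty(\Omega)$ with $\bar y<y^b$ on $\bar\Omega$. Unspecified limits are taken along a sequence $\varepsilon\to0$. Unless stated otherwise, the constants $C$ and those hidden in $\lesssim$ do not depend on $\varepsilon$, on the constraint points, or on the parameter $\lambda$ introduced below.

The state space is $Y=\{y\in H_0^1(\Omega):\Delta y\in L^2(\Omega)\}\subset H^2_{\rm loc}(\Omega)\subset C(\Omega)$. The operator $A_\varepsilon:Y\to L^2(\Omega)$ has an inverse $S_\varepsilon$, and

$$\sqrt\varepsilon\|\nabla y\|+\|y\|\lesssim\|A_\varepsilon y\|\qquad\forall y\in Y.\tag{2.4}$$

We denote by $J_\varepsilon(y)$ the objective (2.1) with $u=A_\varepsilon y-f$.

### 2.1 Moreau-Yosida-based regularization

For a weight $0\le m\in L^\infty(\Omega)$, let

$$V_\varepsilon(m)=\min_{y\in Y}\ J_\varepsilon(y)+\frac12\int_\Omega m\,(y-y^b)_+^2\,dx,\tag{2.5}$$

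with solution $(y^m_\varepsilon,u^m_\varepsilon)$. The usual regularization is $m=1/\delta$, and $m=0$ is the unconstrained problem. The symbol $m=1/0=\infty$ refers to (2.1)-(2.2).

For bounded $m$, put $v=(y_\varepsilon^m-y^b)_+$ and $\sigma=mv$. The optimality condition gives

$$J_\varepsilon(y^m_\varepsilon+e)=J_\varepsilon(y^m_\varepsilon)-(\sigma,e)+\tfrac12\|e\|^2+\tfrac\omega2\|A_\varepsilon e\|^2\qquad\forall e\in Y.\tag{2.6}$$

### 2.2 The limit of vanishing diffusion

Let $L_\varepsilon=-\varepsilon\Delta+\beta\cdot\nabla$ and $R_\lambda=(L_\varepsilon+\lambda)^{-1}$ for $\lambda\ge\lambda_0:=1+\|\nabla\cdot\beta\|_\infty$. Since $(L_\varepsilon y,y)\ge-\frac\lambda2\|y\|^2$, we have $\|L_\varepsilon R_\lambda\|\le1$ and

$$\|R_\lambda\|\le2/\lambda,\qquad\|A_\varepsilon R_\lambda\|\le1+C/\lambda.\tag{2.7}$$

Moreover,

$$\lim_{\lambda\to\infty}\sup_\varepsilon\big(\|A_\varepsilon R_\lambda q\|+\|(A_\varepsilon R_\lambda)^*q\|\big)=0\qquad\forall q\in L^2(\Omega).\tag{2.8}$$

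Indeed, both terms are $O(1/\lambda)$ for $q\in C_c^\infty(\Omega)$, and (2.7) extends the limit to all $q$.

Extend $\beta$ to a bounded Lipschitz field on $\mathbb R^n$, and let $\zeta_t$ be the flow of $-\beta$. Let $dZ_t=-\beta(Z_t)\,dt+\sqrt{2\varepsilon}\,dW_t$ with $Z_0=x$, and let $\tau$ be the exit time of $Z$ from $\Omega$. For bounded $g$, the Feynman-Kac formula [13] reads

$$R_\lambda g(x)=\mathsf E\int_0^\tau e^{-\lambda t}g(Z_t)\,dt.\tag{2.9}$$

Gronwall's inequality gives

$$\max_{t\le T}|Z_t-\zeta_t(x)|\le e^{CT}\sqrt{2\varepsilon}\,\max_{t\le T}|W_t|.\tag{2.10}$$

We say that $H_\varepsilon\to H$ *continuously a.e.* if, for almost every $x$, $H_\varepsilon(x_\varepsilon)\to H(x)$ whenever $x_\varepsilon\to x$. The next lemma is of classical type [2, 13]. We prove it for our Lipschitz data.

**Lemma 2.1** *Fix $\lambda\ge\lambda_0$. For $g\in C(\bar\Omega)$, the functions $R_\lambda g$ converge continuously a.e. The operators $R_\lambda$, $S_\varepsilon$ and their adjoints converge strongly on $L^2(\Omega)$.*

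*Proof.* Let $\Gamma_0$ consist of the boundary points at which $\Gamma$ has no tangent plane or $\beta$ is tangential. The points of the first kind have surface measure zero. At a point $\hat x$ of the second kind there are points $\hat x_r=\hat x+r\beta(\hat x)+o(r)$ on $\Gamma$, and $\zeta_{t+r}(\hat x_r)=\zeta_t(\hat x)+o(r)$. Hence the locally Lipschitz map $(t,\hat x)\mapsto\zeta_t(\hat x)$ has zero Jacobian a.e. on $\mathbb R\times\Gamma_0$. By the area formula, the trajectories through $\Gamma_0$ cover a null set.

Every other trajectory either stays in $\Omega$ or crosses $\Gamma$ transversally at its first contact. For such $x$ and starting points $x_\varepsilon\to x$, (2.10) shows that $\tau$ converges almost surely to the exit time of $\zeta_t(x)$. Dominated convergence in (2.9) proves the first claim. Strong convergence of $R_\lambda$ follows by density.

The inverses of $L_\varepsilon+(1-\theta)\lambda+\theta\alpha$, $0\le\theta\le1$, are uniformly bounded. Finitely many Neumann series therefore carry strong convergence from $\theta=0$ to $\theta=1$. The adjoint operators have the same form with $-\beta$ in place of $\beta$, and they satisfy (2.3a). □

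Replacing $S_\varepsilon$ by its limit $S_0$ defines $V_0(m)$ and $(y_0^m,u_0^m)$. We call the constraint *active* if the set $\{y_0^0>y^b\}$ has positive measure. By uniqueness of the unconstrained minimizer, $V_0(0)<V_0(m)$ whenever $m$ does not vanish a.e. on that set.

A *regular family* is a family $z_\varepsilon=R_{\lambda_0}g$ with a fixed $g\in C(\bar\Omega)$. It is uniformly bounded and converges continuously a.e., and $A_\varepsilon z_\varepsilon$ converges in $L^2(\Omega)$. Constants may depend on the regular family in use.

**Lemma 2.2** *For bounded $m$ and for $m=\infty$, we have $V_\varepsilon(m)\to V_0(m)$ and $(y^m_\varepsilon,u^m_\varepsilon)\to(y^m_0,u^m_0)$ in $L^2(\Omega)^2$. For constants $m\to\infty$, $V_0(m)\to V_0(\infty)$. For bounded $m$, $V_0(m)$ is the infimum, over regular families, of the limit of the functional in (2.5).*

*Proof.* Since $S_\varepsilon^*$ converges strongly, $u_\varepsilon\rightharpoonup u$ implies $S_\varepsilon u_\varepsilon\rightharpoonup S_0u$. Thus $\liminf V_\varepsilon(m)\ge V_0(m)$. For bounded $m$, the competitor $y_\varepsilon=S_\varepsilon(f+u_0^m)$ gives the matching upper bound.

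For $m=\infty$, we have $v_\varepsilon:=(y_\varepsilon-y^b)_+\to0$ in $L^2(\Omega)$. Put

$$\tilde y=\lambda R_\lambda(y_\varepsilon-v_\varepsilon)=y_\varepsilon-R_\lambda(L_\varepsilon y_\varepsilon+\lambda v_\varepsilon).$$

As $L_\varepsilon y_\varepsilon$ converges, (2.8) gives $\lim_{\lambda\to\infty}\limsup_{\varepsilon\to0}\|A_\varepsilon(\tilde y-y_\varepsilon)\|=0$. By (2.9) and (2.3b),

$$\tilde y(x)\le\mathsf E\int_0^\infty\lambda e^{-\lambda t}y^b(Z_{t\wedge\tau})\,dt\le y^b(x)+\theta_\lambda,$$

where $\theta_\lambda\to0$ as $\lambda\to\infty$, uniformly in $x$ and $\varepsilon$. A convex combination of $\tilde y$ and $\bar y$, with weight $O(\theta_\lambda)$ on $\bar y$, is feasible. This gives the upper bound.

In both cases we have almost optimal competitors with controls arbitrarily close to $u_0^m$. Strong convexity yields the convergence of the solutions.

The second claim holds because weak limits of $u_0^m$ for $m\to\infty$ are feasible. For the third, approximate the $L^2$ limit of $(L_\varepsilon+\lambda_0)y_\varepsilon$ by $g\in C(\bar\Omega)$ and use (2.7). □

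## 3 Discretization of the state constraint

For each $\varepsilon$, let $X=\{x_1,\dots,x_N\}\subset\Omega$ and $w=|\Omega|/N$. For fixed $\delta\ge0$, we minimize over $Y$ the functional

$$F_X(y)=J_\varepsilon(y)+\frac w{2\delta}\sum_{i=1}^N\big(y(x_i)-y^b(x_i)\big)_+^2.\tag{3.1}$$

For $\delta=0$ the last term stands for the constraints $y(x_i)\le y^b(x_i)$. There is a unique solution $(y_X,u_X)$, and its value satisfies $0\le V_X\le J_\varepsilon(\bar y)\lesssim1$. The problem that (3.1) is meant to approximate has the weight $m=1/\delta$. Passing to a subsequence, we assume the existence of

$$\kappa=\lim w/\gamma_\varepsilon\in[0,\infty].$$

We call $X$ *equidistributed* if $w\sum_ig(x_i)\to\int_\Omega g\,dx$ for all $g\in C(\bar\Omega)$. By the extended continuous mapping theorem [3, Thm. 5.5], we then have

$$w\sum_iH_\varepsilon(x_i)\to\int_\Omega H\,dx\tag{3.2}$$

whenever the $H_\varepsilon$ are uniformly bounded and converge to $H$ continuously a.e.

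We call $X$ *random* if it consists of the first $N$ terms of a sequence of independent points, uniformly distributed in $\Omega$. The corresponding expectation is $\mathbb E$. If $N\to\infty$, random sets are almost surely equidistributed.

**Remark 3.1** Problem (3.1) isolates the effect of the points. It models a state mesh that is refined independently of the constraint or quadrature points, and a bound that is monitored at given locations. We make no claim about schemes, such as that of [22], which discretize the state and the constraint on the same mesh.

## 4 The capacity of a point

Define $G_x,G_x^\lambda\in L^2(\Omega)$ by

$$y(x)=(G_x,A_\varepsilon y)=(G^\lambda_x,(L_\varepsilon+\lambda)y)\qquad\forall y\in Y.$$

Then $G_x^\lambda\ge0$ by (2.9). The number $\|G_x\|^{-2}=\min\{\|A_\varepsilon y\|^2:y(x)=1\}$ is the capacity of $x$.

**Lemma 4.1** *Let $K$ be a compact subset of $\{x\in\Omega:\beta(x)\ne0\}$. Uniformly for $x\in K$,*

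$$\gamma_\varepsilon\|G_x\|^2=O(1)\quad(n=2),\qquad\gamma_\varepsilon\|G_x\|^2=\frac1{8\pi|\beta(x)|}+O\big(|\log\varepsilon|^{-1/2}\big)\quad(n=3).$$

*The same holds for $G_x^\lambda$, with constants depending on $\lambda$.*

*Proof.* The last statement is the special case $\alpha=\lambda$. Move $x$ to the origin and rotate so that $\beta(0)=be_1$ with $b>0$.

*Straightening the streamline.* For $|s|\le\ell$, with $\ell$ small and depending only on $K$ and the data, the streamline through the origin is a graph $(s,\vartheta(s))$. It satisfies $\vartheta(0)=\vartheta'(0)=0$ and $|\vartheta''|\le C$. We use the volume preserving $C^{1,1}$ coordinates $(s,\eta)\mapsto(s,\vartheta(s)+\eta)$. With $\beta=(\beta_1,\beta')$, the Laplacian and the convection term become

$$\Delta-2\vartheta'\cdot\nabla_\eta\partial_s+(\vartheta'\cdot\nabla_\eta)^2-\vartheta''\cdot\nabla_\eta\qquad\text{and}\qquad\beta_1\partial_s+(\beta'-\beta_1\vartheta')\cdot\nabla_\eta.$$

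The coefficient $\beta'-\beta_1\vartheta'$ vanishes at $\eta=0$. Hence the operator $P=-\varepsilon\Delta+b\,\partial_s$ in the new coordinates satisfies

$$|(A_\varepsilon-P)\psi|\le C_0\big[(|s|+|\eta|)(\varepsilon|D^2\psi|+|\partial_s\psi|)+(|\eta|+\varepsilon)|\nabla\psi|+|\psi|\big],\tag{4.1}$$

with $C_0$ independent of $\ell$.

*Localization.* Let $\sqrt\varepsilon\le\ell$ and $Q=\{|s|<\ell,\ |\eta|<\sqrt\varepsilon\}$. Take a cutoff $\chi=\chi_0(s/\ell,\eta/\sqrt\varepsilon)\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on $Q'=\frac12Q$. Then $\sqrt\varepsilon|\nabla\chi|\lesssim1$, and $|L_\varepsilon\chi|\lesssim1$ by (4.1).

Let $\|A_\varepsilon y\|=1$ and $\psi=\chi y$. In the original coordinates,

$$\varphi:=A_\varepsilon\psi-\chi A_\varepsilon y=yL_\varepsilon\chi-2\varepsilon\nabla\chi\cdot\nabla y.$$

This function vanishes on $Q'$, and (2.4) gives $\|\varphi\|+\|\psi\|+\sqrt\varepsilon\|\nabla\psi\|\lesssim1$. By Plancherel's theorem, $\|P\psi\|^2=\varepsilon^2\|D^2\psi\|^2+b^2\|\partial_s\psi\|^2$. We fix $\ell$ so small that the first term in (4.1) can be absorbed, and obtain

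$$\varepsilon\|D^2\psi\|+\|\partial_s\psi\|+\sqrt\varepsilon\|\nabla\psi\|+\|\psi\|\lesssim1.\tag{4.2}$$

*The case $n=2$.* Fourier inversion and (4.2) yield

$$|y(x)|^2=|\psi(0)|^2\lesssim\int_{\mathbb R^2}\frac{d\xi}{1+\xi_1^2+\varepsilon^2\xi_2^4}\lesssim\varepsilon^{-1/2}.$$

*The case $n=3$.* With $r=|(s,\eta)|$, the fundamental solution of $P^*$ is $\Phi=(4\pi\varepsilon r)^{-1}e^{-b(r+s)/(2\varepsilon)}$. Thus

$$y(x)=(\chi\Phi,A_\varepsilon y)+(\Phi,\varphi)+(\Phi,(P-A_\varepsilon)\psi).\tag{4.3}$$

On a slice $s=\text{const}$ we have $d\eta=2\pi r\,dr$, $r+s\ge r-|s|$ and $|\eta|^2\le2r(r-|s|)$. Therefore

$$\int_{\mathbb R^2}\Phi^2\,d\eta\le\frac1{8\pi\varepsilon b|s|},\qquad\int_{\mathbb R^2}|\eta|^2\Phi^2\,d\eta\le\frac1{4\pi b^2}.$$

On the slab $\Pi=\{|s|<\ell\}$ this gives $\|\eta\Phi\|_{L^2(\Pi)}\lesssim1$ and

$$\|s\Phi\|_{L^2(\Pi)}+\|\Phi\|_{L^2(\Pi\setminus Q')}+\int_{-\ell}^\ell\|\Phi(s,\cdot)\|_{L^2(\mathbb R^2)}\,ds\lesssim\varepsilon^{-1/2}.\tag{4.4}$$

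In spherical coordinates,

$$\int_{r<\ell}\Phi^2=\frac1{8\pi\varepsilon b}\int_0^\ell\frac{1-e^{-2br/\varepsilon}}r\,dr=\frac{|\log\varepsilon|+O(1)}{8\pi\varepsilon b}.$$

Since $Q'\subset\{r<\ell\}\subset\Pi$, (4.4) shows that $\|\chi\Phi\|^2$ and $\|\Phi\|^2_{L^2(\Pi)}$ have the same expansion. In particular, $\|(|\eta|+\varepsilon)\Phi\|_{L^2(\Pi)}\lesssim1$.

By (4.1), (4.2) and (4.4), the last two terms of (4.3) are now $O(\varepsilon^{-1/2})$. For the term $|\psi|$ in (4.1) we use $\sup_s\|\psi(s,\cdot)\|_{L^2}\lesssim\|\partial_s\psi\|$. Hence $\|G_x-\chi\Phi\|\lesssim\varepsilon^{-1/2}$, which proves the claim. □

We also need a bound that holds in boundary layers and near stagnation points.

**Lemma 4.2** *For each regular family there is $c>0$ with the following property. For every $\lambda\ge\lambda_0$, all sufficiently small $\varepsilon$ (depending on $\lambda$) and all $x\in\Omega$,*

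$$z_\varepsilon(x)>y^b(x)\quad\Longrightarrow\quad\gamma_\varepsilon\|G_x^\lambda\|^2\ge c\,\lambda^{-1/2}.$$

*Proof.* There is $a\in(0,1)$ such that $\mathsf P(\tau>a)\ge a$ for all these $x$. To see this, let $b_0=\frac12\min_\Gamma y^b$. On the compact set $\{y^b\le b_0\}\subset\Omega$ the assertion follows from (2.10). Elsewhere (2.9) gives

$$b_0<z_\varepsilon(x)\le\|g\|_\infty\int_0^\infty e^{-t}\,\mathsf P(\tau>t)\,dt\le\|g\|_\infty\big(a+\mathsf P(\tau>a)\big),$$

so it suffices that $2a\|g\|_\infty\le b_0$.

Let $\varepsilon\le T\le a/\lambda$. By (2.10), with probability at least $a/2$, the path up to time $T$ stays in $\Omega$ and within distance $C\sqrt{\varepsilon T}$ of the curve $\{\zeta_t(x):0\le t\le T\}$. This tube has volume $\lesssim T(\varepsilon T)^{(n-1)/2}$.

By (2.9), $G_x^\lambda$ is a discounted occupation density. Let $G^{(T)}\ge0$ be the part coming from the times in $(T/2,T]$. Its mass in the tube is $\gtrsim T$, so the Cauchy-Schwarz inequality gives

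$$\|G^{(T)}\|^2\gtrsim T(\varepsilon T)^{-(n-1)/2}.$$

For $n=2$, take $T=a/\lambda$. For $n=3$, take all $T_j=2^{-j}a/\lambda\ge\varepsilon$. Positivity gives $\|G_x^\lambda\|^2\ge\sum_j\|G^{(T_j)}\|^2\gtrsim|\log\varepsilon|/\varepsilon$ once $\varepsilon\le(a/\lambda)^2$. □

## 5 The effective regularization parameter

For $n=3$ and $0<\kappa<\infty$, the parameter (1.1) corresponds to the bounded weight

$$m_*(x)=\Big(\delta+\frac\kappa{8\pi\omega|\beta(x)|}\Big)^{-1}.$$

### 5.1 Upper estimates of the optimal value

Given a regular family, put $v_i=(z_\varepsilon-y^b)_+(x_i)$ and $k_i=\|G^\lambda_{x_i}\|^2$. For numbers $0\le c_i\le v_i$, define

$$\rho=\max_i\ c_iG^\lambda_{x_i}/k_i.$$

Taking a maximum of sources is the usual proof of subadditivity of capacities [1]. Since $G^\lambda_{x_i}\ge0$,

$$R_\lambda\rho(x_i)\ge c_i,\qquad\|\rho\|^2\le\sum_ic_i^2/k_i.\tag{5.1}$$

Expanding $J_\varepsilon$ and using (2.7), we find

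$$J_\varepsilon(y-R_\lambda\rho)\le J_\varepsilon(y)-(p_\lambda,\rho)+\tfrac\omega2(1+C/\lambda)\|\rho\|^2,\tag{5.2}$$

where $p_\lambda=R_\lambda^*(y-y^d)+\omega(A_\varepsilon R_\lambda)^*(A_\varepsilon y-f-u^d)$. If $y=y_\varepsilon$ and $A_\varepsilon y_\varepsilon$ converges in $L^2(\Omega)$, then $p_\lambda$ converges in $L^2(\Omega)$ by Lemma 2.1. Its limit $\bar p_\lambda$ tends to zero as $\lambda\to\infty$ by (2.8).

**Theorem 5.1** *Assume (2.3) and $N\gamma_\varepsilon\to0$. Then, for arbitrary sets $X$, we have $V_X\to V_0(0)$ and $\|u_X-u_\varepsilon^0\|\to0$.*

*Proof.* Take any regular family, $\lambda=\lambda_0$ and $c_i=v_i$. Then $z_\varepsilon-R_\lambda\rho\le y^b$ on $X$. Lemma 4.2 and (5.1) give $\|\rho\|^2\lesssim N\gamma_\varepsilon\to0$. Hence $\limsup V_X\le\lim J_\varepsilon(z_\varepsilon)$, and Lemma 2.2 yields $\limsup V_X\le V_0(0)$. On the other hand, (2.6) with $m=0$ gives

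$$V_X\ge V_\varepsilon(0)+\tfrac\omega2\|u_X-u^0_\varepsilon\|^2.\tag{5.3}$$

Both claims follow. □

**Theorem 5.2** *Assume (2.3) and let $X$ be equidistributed.*

*(a) We have $\limsup V_X\le V_0(1/\delta)$. The inequality is strict if $0<\kappa<\infty$ and the constraint is active.*

*(b) If $n=3$ and $0<\kappa<\infty$, then $\limsup V_X\le V_0(m_*)$.*

*Proof.* (a) For each $\theta\in(0,1)$ there are $\tilde y_\varepsilon$ such that $A_\varepsilon\tilde y_\varepsilon$ converges and $\limsup F_X(\tilde y_\varepsilon)\le V_0(1/\delta)+\theta$. For $\delta=0$, take $y_\varepsilon^\infty$. For $\delta>0$, take a regular family and use Lemma 2.2 and (3.2). This proves the inequality.

If the constraint is active, fix a regular family with $\lim J_\varepsilon(z_\varepsilon)=V_0(1/\delta)-D$ and $D>0$. Take $c_i=v_i$. For $0<\kappa<\infty$, Lemma 4.2 gives $c_i/k_i\lesssim\sqrt\lambda\,w$. Thus

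$$\|\rho\|^2\lesssim\sqrt\lambda,\qquad0\le\rho\lesssim\sqrt\lambda\,w\sum_iG^\lambda_{x_i}.$$

For $q\in C(\bar\Omega)$, (3.2) and (2.7) imply

$$\limsup|(q,\rho)|\lesssim\sqrt\lambda\,\lim w\sum_iR_\lambda|q|(x_i)\lesssim\lambda^{-1/2}\|q\|.$$

As $\rho$ is bounded in $L^2(\Omega)$ for fixed $\lambda$, the resulting bound extends to all $q\in L^2(\Omega)$.

Apply (5.2) to $y=(1-t)\tilde y_\varepsilon+tz_\varepsilon$ and the source $t\rho$, where $0<t<1$. The bound on $J_\varepsilon(y)$ shows that $\|\bar p_\lambda\|$ is bounded independently of $\theta$, $t$ and $\lambda$. On $X$ we have $y-tR_\lambda\rho-y^b\le(1-t)(\tilde y_\varepsilon-y^b)$. Convexity now gives

$$\limsup V_X\le V_0(1/\delta)+\theta-tD+Ct\lambda^{-1/2}+Ct^2\lambda^{1/2}.$$

Choose $\lambda$ large, then $t$ small, then $\theta$ small.

(b) Take any regular family. Put $d_i=wk_i/\omega$ and $c_i=v_id_i/(\delta+d_i)$. The violation of $z_\varepsilon-R_\lambda\rho$ at $x_i$ is at most $v_i\delta/(\delta+d_i)$. By (5.1), the sum of $\frac\omega2\|\rho\|^2$ and the penalty in (3.1) is at most

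$$\frac w2\sum_i\frac{v_i^2}{\delta+d_i}=\frac w2\sum_iH_\varepsilon(x_i),\qquad H_\varepsilon(x)=\frac{(z_\varepsilon-y^b)_+^2(x)}{\delta+w\|G_x^\lambda\|^2/\omega}.$$

For fixed $\lambda$, the functions $H_\varepsilon$ are uniformly bounded by Lemma 4.2. By Lemmas 2.1 and 4.1 they converge continuously a.e. to $m_*(z_0-y^b)_+^2$, where $z_0=\lim z_\varepsilon$. The sum therefore tends to $I=\frac12\int_\Omega m_*(z_0-y^b)_+^2\,dx$.

The limit $I$ does not depend on $\lambda$, and this is where $n=3$ is used. By (5.2),

$$\limsup V_X\le\lim J_\varepsilon(z_\varepsilon)+(1+C/\lambda)I+\|\bar p_\lambda\|\sqrt{2I/\omega}.$$

Let $\lambda\to\infty$ and take the infimum over regular families. □

### 5.2 Lower estimates and convergence

**Lemma 5.3** *Let $m$ be bounded, and let $\sigma$ be as in (2.6). For arbitrary $\sigma_i\ge0$, put*

$$q=w\sum_i\sigma_iG_{x_i}-S_\varepsilon^*\sigma,\qquad\mathcal D=\tfrac12\|y_X-y_\varepsilon^m\|^2+\tfrac\omega2\|u_X-u_\varepsilon^m+q/\omega\|^2.$$

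*Then*

$$V_X\ge J_\varepsilon(y^m_\varepsilon)+w\sum_i\Big(\sigma_i\,(y^m_\varepsilon-y^b)(x_i)-\frac\delta2\sigma_i^2\Big)-\frac{\|q\|^2}{2\omega}+\mathcal D.\tag{5.4}$$

*Proof.* The penalty of $y_X$ is at least $w\sum_i\big(\sigma_i(y_X-y^b)(x_i)-\frac\delta2\sigma_i^2\big)$, also for $\delta=0$. With $e=y_X-y^m_\varepsilon$, we have $w\sum_i\sigma_ie(x_i)-(\sigma,e)=(q,A_\varepsilon e)$. Use (2.6) and complete the square. □

For random $X$, take $K$ as in Lemma 4.1 and $\sigma_i=(1_K\sigma)(x_i)$. The sum in $q$ has independent terms and mean $S_\varepsilon^*(1_K\sigma)$. Hence

$$\mathbb E\|q\|^2=w\int_K\sigma^2\|G_x\|^2\,dx-\frac1N\|S_\varepsilon^*(1_K\sigma)\|^2+\|S_\varepsilon^*(1_{\Omega\setminus K}\sigma)\|^2.\tag{5.5}$$

Put $d_\varepsilon(x)=\delta+w\|G_x\|^2/\omega$. Taking expectations in (5.4) and using $\sigma=mv$, we obtain

$$\mathbb EV_X\ge V_\varepsilon(m)+\frac12\int_K(1-md_\varepsilon)\,mv^2\,dx-C_m\int_{\Omega\setminus K}mv^2\,dx+\mathbb E\mathcal D,\tag{5.6}$$

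where $C_m$ depends on $\|m\|_\infty$.

Suppose that $d_\varepsilon\to d$ uniformly on each $K$. We may then let $K=K_\varepsilon$ exhaust $\{\beta\ne0\}$ so slowly that $\sup_{K_\varepsilon}|d_\varepsilon-d|\to0$. The terms over $\Omega\setminus K_\varepsilon$ in (5.5) and (5.6) tend to zero, because $v$ converges in $L^2(\Omega)$ and $\beta\ne0$ a.e.

**Theorem 5.4** *Assume (2.3) and let $X$ be random.*

*(a) If $N\gamma_\varepsilon\to\infty$, then $\mathbb EV_X\to V_0(1/\delta)$ and $\mathbb E\|u_X-u_\varepsilon^{1/\delta}\|^2\to0$.*

*(b) If $0<\kappa<\infty$ and the constraint is active, then*

$$V_0(0)<\liminf\mathbb EV_X\le\limsup\mathbb EV_X<V_0(1/\delta).$$

*In particular, for an active constraint, $\mathbb EV_X-V_\varepsilon(1/\delta)\to0$ if and only if $N\gamma_\varepsilon\to\infty$.*

*Proof.* Since $V_X$ is bounded, Fatou's lemma transfers the estimates of Section 5.1 to $\mathbb EV_X$.

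(a) By Lemma 4.1, $d_\varepsilon\to\delta$ uniformly on each $K$. If $\delta>0$, take $m=1/\delta$. Then (5.6) and Theorem 5.2(a) give the convergence of the values and $\mathbb E\mathcal D\to0$. Also $\mathbb E\|q\|^2\to0$ by (5.5), so the controls converge.

If $\delta=0$, (5.6) gives $\liminf\mathbb EV_X\ge V_0(m)$ for every constant $m$, and hence for $m=\infty$. Since $y_\varepsilon^\infty$ is feasible for (3.1), we have $\frac\omega2\|u_X-u_\varepsilon^\infty\|^2\le V_\varepsilon(\infty)-V_X$. This proves (a).

(b) The last inequality follows from Theorem 5.2(a). For the first, fix $K$ meeting $\{y_0^0>y^b\}$ in a set of positive measure. By Lemma 4.1 there is $\mu>0$ with $\mu d_\varepsilon\le1$ on $K$ for small $\varepsilon$. Then (5.6) gives $\liminf\mathbb EV_X\ge V_0(\mu1_K)>V_0(0)$.

The final statement follows by applying (a), (b) and Theorem 5.1 to subsequences. □

**Theorem 5.5** *Assume (2.3), $n=3$ and $0<\kappa<\infty$, and let $X$ be random. Then*

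$$\mathbb E|V_X-V_\varepsilon(m_*)|\to0,\qquad\mathbb E\|y_X-y_\varepsilon^{m_*}\|^2\to0,$$

*and*

$$\omega\,\mathbb E\|u_X-u_\varepsilon^{m_*}\|^2\to\int_\Omega(1-\delta m_*)\,m_*\,(y_0^{m_*}-y^b)_+^2\,dx.\tag{5.7}$$

*Proof.* By Lemma 4.1, $d_\varepsilon\to1/m_*$ uniformly on each $K$. Thus (5.6) with $m=m_*$ becomes

$$\mathbb EV_X\ge V_0(m_*)+\mathbb E\mathcal D-o(1).$$

Theorem 5.2(b) gives $\mathbb E(V_X-V_0(m_*))_+\to0$. Hence the values converge in mean and $\mathbb E\mathcal D\to0$. This proves the convergence of the states.

It also shows that the left side of (5.7) has the same limit as $\mathbb E\|q\|^2/\omega$. By (5.5), that limit is the right side of (5.7). □

**Remark 5.6** If the constraint is active, $y_0^{m_*}$ violates it on a set of positive measure. Otherwise the penalty would have zero derivative there, and $y_0^{m_*}$ would be the unconstrained minimizer. So for $\delta=0$, the states $y_X$ satisfy the bound at points that become dense, and yet converge in $L^2(\Omega)$ to an infeasible state. By (5.7), the Moreau-Yosida penalty is exactly the control cost of hiding this violation from the points.

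## 6 Uniform grids

In this section $\beta$ and $\alpha$ are constant, $b=|\beta|$, and $X=\Omega\cap h\mathbb Z^n$ with $h\to0$. These sets are equidistributed, and $w/h^n\to1$. Section 5.1 therefore applies, and only the lower estimate needs a new argument. For $k\in\mathbb Z^n\setminus\{0\}$, put

$$\xi_k=2\pi k/h,\qquad a_k=\varepsilon|\xi_k|^2-i\beta\cdot\xi_k,\qquad\Sigma=\sum_{k\ne0}|a_k|^{-2}.$$

**Lemma 6.1** *Suppose that $\Sigma\to\Sigma_0<\infty$ and $\min_k|a_k|\to\infty$. Let $m$ be bounded, $v_0=(y_0^m-y^b)_+$ and $d=\delta+\Sigma_0/\omega$. The numbers $\sigma_i$ in Lemma 5.3 can be chosen so that $\|q\|^2\to\Sigma_0\|mv_0\|^2$ and*

$$V_X\ge V_0(m)+\frac12\int_\Omega(1-md)\,mv_0^2\,dx+\mathcal D-o(1).\tag{6.1}$$

*Proof.* Let $\Psi_j=\sum_{k\ne0}a_k^{-j}e^{i\xi_k\cdot x}$ for $j=1,2$. The function $\Psi_1$ is real and $h$-periodic, with mean zero and mean square $\Sigma$. Also $L_\varepsilon^*\Psi_2=\Psi_1$ and $\|\Psi_2\|\to0$. By Poisson summation, $L_\varepsilon^*\Psi_1+1$ is $h^n$ times the sum of the Dirac masses on $h\mathbb Z^n$.

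Fix $0\le\psi\in C_c^\infty(\Omega)$ and put $q_\psi=h^n\sum_i\psi(x_i)G_{x_i}-S_\varepsilon^*\psi$. For $y\in Y$,

$$\begin{aligned}(q_\psi,A_\varepsilon y)&=(\Psi_1,L_\varepsilon(\psi y))\\&=(\psi\Psi_1,A_\varepsilon y)-2\varepsilon(\Psi_1,\nabla\psi\cdot\nabla y)+\big(\Psi_2,L_\varepsilon[y(L_\varepsilon\psi-\alpha\psi)]\big).\end{aligned}$$

By (2.4), the last two terms are $o(1)\|A_\varepsilon y\|$. Thus $\|q_\psi-\psi\Psi_1\|\to0$. Periodicity now gives $q_\psi\rightharpoonup0$ and $\|q_\psi\|^2\to\Sigma_0\|\psi\|^2$. Since $A_\varepsilon y_\varepsilon^m$ converges strongly,

$$h^n\sum_i\psi(x_i)y^m_\varepsilon(x_i)=(\psi,y^m_\varepsilon)+(q_\psi,A_\varepsilon y^m_\varepsilon)\to(\psi,y_0^m).$$

Take $\sigma_i=h^n\psi(x_i)/w$ in (5.4), so that $q=q_\psi+S_\varepsilon^*(\psi-\sigma)$. The remaining sums are Riemann sums. Finally, let $\psi\to mv_0$ in $L^2(\Omega)$ sufficiently slowly as $\varepsilon\to0$. □

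**Theorem 6.2** *Assume (2.3) with constant $\beta$ and $\alpha$, and let $X=\Omega\cap h\mathbb Z^n$ with $h\to0$.*

*(a) Let $\beta$ be a multiple of an integer vector. If $h/\sqrt\varepsilon\to\infty$, then $\|u_X-u_\varepsilon^0\|\to0$. If $h/\sqrt\varepsilon\to0$, then $\|u_X-u_\varepsilon^{1/\delta}\|\to0$.*

*(b) Let $\beta$ be badly approximable, that is, $|\beta\cdot k|\ge c|k|^{1-n}$ for some $c>0$ and all $k\in\mathbb Z^n\setminus\{0\}$. Then Theorems 5.4(a) and 5.5 hold for these grids, without expectations.*

*Proof.* If $\Sigma\to0$, then $\min_k|a_k|\to\infty$, and the proof of Theorem 5.4(a) applies with Lemma 6.1 in place of (5.5)-(5.6).

(a) The second claim follows from $\Sigma\lesssim h^4\varepsilon^{-2}\sum_{k\ne0}|k|^{-4}$.

For the first claim, note that distinct streamlines through grid points are at distance $\gtrsim h$ from each other. Choose $\sqrt\varepsilon\ll r\ll h$. Let $\chi$ be a cutoff at scale $r$ that is constant along $\beta$, equals one on these lines, and is supported within distance $r$ of them. With $e=y_\varepsilon^0-\bar y$, the state $y_\varepsilon^0-\chi e$ equals $\bar y<y^b$ on $X$. By (2.4),

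$$\|A_\varepsilon(\chi e)\|\lesssim\|\chi A_\varepsilon e\|+\sqrt\varepsilon/r+\varepsilon/r^2\to0,$$

because $A_\varepsilon e$ converges in $L^2(\Omega)$ and $|\Omega\cap\operatorname{supp}\chi|\to0$. Hence $V_X\le V_\varepsilon(0)+o(1)$, and (5.3) applies.

(b) We have either $\kappa=0$, or $n=3$ and $\kappa<\infty$. Let $\xi'$ be the component of $\xi$ orthogonal to $\beta$, and let $\mathcal N(T)=\#\{k\ne0:|a_k|\le T\}$. The corresponding $\xi_k$ lie in the symmetric convex body

$$B_T=\{\xi:\varepsilon^2|\xi'|^4+(\beta\cdot\xi)^2\le T^2\}.$$

Its normalized volume $M=M(T)=(h/2\pi)^n|B_T|$ is

$$M=\text{const}\cdot h^2\varepsilon^{-1/2}T^{3/2}\quad(n=2),\qquad M=\frac{h^3T^2}{16\pi\varepsilon b}\quad(n=3).$$

Let $T\le1/\varepsilon$. If $\xi_k\in\theta B_T$ with $k\ne0$, then

$$h^{-n}\lesssim|\beta\cdot\xi_k|\,|\xi_k|^{n-1}\lesssim\theta^nT(T/\varepsilon)^{(n-1)/2},$$

so $\theta^nM\ge c_1$ for a constant $c_1>0$. Let $\mu_1\le\dots\le\mu_n$ be the successive minima of $B_T$ for the lattice $(2\pi/h)\mathbb Z^n$. We have shown that $\mu_1\ge(c_1/M)^{1/n}$. Minkowski's second theorem [7], $\mu_1\cdots\mu_nM\le2^n$, then gives $\mu_n\lesssim M^{-1/n}$. Since $n\mu_nB_T$ contains a fundamental domain of the lattice, $\mathcal N(T)\le(1+n\mu_n)^nM$.

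Define $T_1$ by $M(T_1)=c_1$. In the cases considered, $T_1\to\infty$. For $T\le1/\varepsilon$ we have obtained

$$\mathcal N(T)=0\quad(T<T_1),\qquad\mathcal N(T)\le M+CM^{1-1/n}\quad(T\ge T_1).$$

In particular, $\min_k|a_k|\to\infty$. For $T>1/\varepsilon$ we use $\mathcal N(T)\lesssim(h^2T/\varepsilon)^{n/2}$. Consequently,

$$\Sigma=2\int_0^\infty\frac{\mathcal N(T)}{T^3}\,dT\le2\int_{T_1\le T\le1/\varepsilon}\frac{M(T)}{T^3}\,dT+C\big(T_1^{-2}+h^n\varepsilon^{2-n}\big).$$

The last term tends to zero. The first term on the right is $O(T_1^{-2})$ for $n=2$, and at most $h^3|\log\varepsilon|/(8\pi\varepsilon b)$ for $n=3$. Hence $\limsup\Sigma\le\kappa/(8\pi b)$, which settles the case $\kappa=0$.

For $n=3$ and $0<\kappa<\infty$, consider any subsequence with $\Sigma\to\Sigma_0$. Then $m_*d\le1$. Comparing (6.1) for $m=m_*$ with Theorem 5.2(b), we obtain

$$V_X\to V_0(m_*),\qquad\mathcal D\to0,\qquad(1-m_*d)\|v_0\|^2=0.$$

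It follows that $\|q\|^2/\omega\to(d-\delta)m_*^2\|v_0\|^2=(1-\delta m_*)m_*\|v_0\|^2$. These are the conclusions of Theorem 5.5. □

**Remark 6.3** Both examples in [22] use the rational direction $\beta=(1,2)^T$. For $\varepsilon=10^{-8}$, the critical orders are $\varepsilon^{-1/2}=10^4$ for random points and $\varepsilon^{-1}=10^8$ for a uniform grid. These figures ignore constants and refer to the resolved problem (3.1).

## 7 Conclusions

Under the assumptions (2.3), the critical number of points for enforcing a one-sided state constraint has the order $\varepsilon^{-1/2}$ in two dimensions and $\varepsilon^{-1}|\log\varepsilon|$ in three. At that order in three dimensions, random points add the explicit amount in (1.1) to the Moreau-Yosida parameter. For constant coefficients, uniform grids do the same when the flow direction is badly approximable, while grids aligned with the flow need far more points.

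In the critical two-dimensional case we have shown only that the expected optimal value, for random points and an active constraint, stays strictly between the unconstrained and the intended one. We have not identified the limit there. Two-sided bounds are also not covered, since the correction in Section 5.1 has a fixed sign.

## References

[1] Adams, D.R., Hedberg, L.I.: Function Spaces and Potential Theory. Springer (1996)

[2] Bardos, C.: Problèmes aux limites pour les équations aux dérivées partielles du premier ordre à coefficients réels; théorèmes d'approximation; application à l'équation de transport. Ann. Sci. École Norm. Sup. (4) **3**, 185–233 (1970)

[3] Billingsley, P.: Convergence of Probability Measures. Wiley (1968)

[4] Brenner, S.C.: Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141 (2020)

[5] Brett, C., Dedner, A.S., Elliott, C.M.: Optimal control of elliptic PDEs at points. arXiv:1411.4941 (2014)

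[6] Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)

[7] Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer (1959)

[8] Cioranescu, D., Murat, F.: Un terme étrange venu d'ailleurs, I and II. In: Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, vols. II and III. Pitman (1982)

[9] Dal Maso, G., Paderni, G.: Variational inequalities for the biharmonic operator with variable obstacles. Ann. Mat. Pura Appl. **153**, 203–227 (1988)

[10] Deangelis, F., Focardi, M., Zeppieri, C.I.: Stochastic homogenization of fractional obstacle problems. arXiv:2604.09896 (2026)

[11] Deckelnick, K., Hinze, M.: Convergence of a finite element approximation to a state-constrained elliptic control problem. SIAM J. Numer. Anal. **45**, 1937–1953 (2007)

[12] Franz, S., Kopteva, N.: Full analysis of the Green's function for a singularly perturbed convection-diffusion problem in three dimensions. arXiv:1103.2948 (2011)

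[13] Freidlin, M.: Functional Integration and Partial Differential Equations. Princeton University Press (1985)

[14] Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I.: Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS (2023), arXiv:2305.14077

[15] Hintermüller, M., Hinze, M.: Moreau-Yosida regularization in state constrained elliptic control problems: error estimates and parameter adjustment. SIAM J. Numer. Anal. **47**, 1666–1683 (2009)

[16] Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)

[17] Ito, K., Kunisch, K.: Semi-smooth Newton methods for state-constrained optimal control problems. Systems Control Lett. **50**, 221–228 (2003)

[18] Jeong, S., Lee, S., Liu, S.: A monotone finite element method for an elliptic distributed optimal control problem with a convection-dominated state equation. arXiv:2510.27167 (2025)

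[19] Lee, K.-A., Strömqvist, M., Yoo, M.: Highly oscillating thin obstacles. Adv. Math. **237**, 286–315 (2013)

[20] Leykekhman, D., Heinkenschloss, M.: Local error analysis of discontinuous Galerkin methods for advection-dominated elliptic linear-quadratic optimal control problems. SIAM J. Numer. Anal. **50**, 2012–2038 (2012)

[21] Leykekhman, D., Meidner, D., Vexler, B.: Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints. Comput. Optim. Appl. **55**, 769–802 (2013)

[22] Yücel, H., Benner, P.: Adaptive discontinuous Galerkin methods for state constrained optimal control problems governed by convection diffusion equations. Max Planck Institute Magdeburg Preprint MPIMD/13-16 (2013)
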